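# Every non-degenerate anti-monotonic support measure based on vertex overlap is P-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlap-based support measures count the occurrences of a pattern in a network while discounting occurrences that share vertices. Successive proposals have lowered their cost from an NP-hard problem to a semidefinite program and then to a linear program. We prove a lower bound for the whole class. For every connected unlabeled pattern with at least three vertices, every normalized anti-monotonic measure based on vertex overlap is P-hard under logspace reductions, even in networks of bounded degree. If the reduction may ask several queries, a weak growth condition can replace normalization. So, unless P = NC, no anti-monotonic overlap-based measure that even crudely approximates the linear programming measure has an efficient parallel algorithm, although accurate approximations without anti-monotonicity do. The central result is that it is P-hard to distinguish a network with $t+1$ disjoint occurrences from one in which $t$ vertices meet all occurrences. The proof also shows that every graph function between the independence number and the clique partition number is P-hard.

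**Keywords** Graph mining · Support measure · Overlap hypergraph · P-completeness · Linear program · Sandwich theorem

## 1 Introduction

To mine frequent subgraph patterns in a single network, one must first decide how to count them. The function that does so is called a *support measure*. Mining algorithms need it to be *anti-monotonic*: enlarging a pattern must never raise its support. One also wants heavily overlapping occurrences to count for less than disjoint ones. *Overlap-based* measures are designed for this purpose, since they look only at the way in which the occurrences intersect.

Research on these measures has made them steadily cheaper. Vanetik et al. (2002) used the maximum number of disjoint occurrences, which is NP-hard to compute. Calders et al. (2011) observed that the Lovász $\vartheta$ function, a semidefinite program, is also anti-monotonic. Wang et al. (2013) passed from overlap graphs to overlap hypergraphs and obtained a measure $\mathbf s$ given by a sparse linear program (LP). All three measures are *normalized*: when the occurrences are disjoint, they return their number.

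How much further can this development go? For very large networks one would like a measure that can be evaluated in polylogarithmic time with polynomially many processors, that is, in the class NC. This looks plausible, because for a fixed pattern $\mathbf s$ can be approximated in NC within any fixed factor $1+\varepsilon$ (Luby and Nisan 1993). Such an approximation need not be anti-monotonic, but one might hope to repair that by giving up some accuracy.

In this paper we show that no overlap-based repair exists unless P = NC. Throughout, overlap means sharing a vertex. For every fixed connected unlabeled pattern with at least three vertices, and already in networks of bounded degree, we prove the following.

- It is P-hard to distinguish networks with $t+1$ disjoint occurrences from networks in which $t$ vertices meet every occurrence (Theorem 2).
- Hence every normalized anti-monotonic overlap-based measure is P-hard (Theorem 3).
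- Normalization is not needed. Comparing values of an anti-monotonic overlap-based measure is P-hard, under reductions with several queries, as soon as it gives $T^c$ disjoint occurrences more support than $T$ of them, for some constant $c$ and all large $T$ (Theorem 4).

The same construction applies to the sandwich theorem of Lovász (1979; see Knuth 1994). Every function between the independence number and the clique partition number is P-hard, even on graphs of maximum degree four (Corollary 1).

The hardness of linear programming is not enough for these results. An arbitrary measure is constrained only by *integral* packings and *integral* covers, so both outcomes of the reduction need integral certificates. The usual LP for a Boolean circuit can double an error at every gate, and its dual solutions then need exponentially large multipliers. We first build an LP in which errors only add up. We then replace its polynomially bounded multipliers by copies of vertices.

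Section 2 fixes notation, and Sect. 3 introduces the measures. Section 4 describes related work. Section 5 contains the reduction. Section 6 derives its consequences and examines the assumptions, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Graphs

Graphs are finite, simple and undirected, and they may carry vertex labels. An unlabeled graph is one in which all labels are equal. Patterns have at least one vertex.

**Definition 1** (*Image*) An *image* of a pattern $P$ in a network $D$ is a subgraph of $D$, not necessarily induced, that is isomorphic to $P$. The set of images is $\mathrm{Img}(D,P)$. Two images *overlap* if they have a common vertex.

**Definition 2** (*End-block*) A *block* of a connected graph is a maximal connected subgraph with no cut vertex of its own. If the graph has a cut vertex, an *end-block* is a block containing exactly one cut vertex of the graph.

The blocks and cut vertices form a tree (Diestel 2010). Therefore, if $x$ is a cut vertex of $G$ and $C$ is a component of $G-x$, then some end-block of $G$ lies within $C\cup\{x\}$.

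### 2.2 Complexity

The *circuit value problem* asks for the output of a Boolean circuit whose input gates carry constants. It is P-complete under logspace reductions (Ladner 1975). Greenlaw et al. (1995) give the background.

**Definition 3** (*P-hardness*) A problem is *P-hard* if circuit value reduces to it in logarithmic space. It is *P-hard under disjunctive reductions* if a logspace algorithm maps each circuit to a list of instances, at least one of which is positive exactly when the circuit outputs 1.

If a problem of either kind lies in NC, then P = NC.

## 3 Support measures

The first two definitions follow Wang et al. (2013).

**Definition 4** (*Support measure*) A *support measure* assigns a nonnegative number $f(D,P)$ to each network $D$ and pattern $P$. It is *anti-monotonic* if $f(D,P)\le f(D,p)$ for all labeled graphs $D$ and $p\subseteq P$. It is *normalized* if $f(D,P)=|\mathrm{Img}(D,P)|$ whenever no two images overlap.

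**Definition 5** (*Overlap-based measure*) For each vertex of $D$, consider the set of images containing it. The inclusion-maximal such sets are the hyperedges of the *overlap hypergraph*, whose vertex set is $\mathrm{Img}(D,P)$. A measure is *overlap-based* if it depends only on the isomorphism type of this hypergraph.

This class contains all measures computed from the overlap graph, in which two images are adjacent when they overlap. We write $\mathrm{MIS}(D,P)$ for the maximum number of disjoint images, and $\mathrm{MSC}(D,P)$ for the minimum number of vertices of $D$ that meet all images. The measure $\mathbf s(D,P)$ is the largest total of nonnegative weights on the images such that the images through each vertex weigh at most 1.

**Definition 6** (*Non-degenerate measure*) For an overlap-based measure $f$ and an integer $t\ge1$, let $a_t$ be the value of $f$ when there are exactly $t$ images and they are pairwise disjoint. We call $f$ *non-degenerate* if there is an integer $c$ with $a_{T^c}>a_T$ for all sufficiently large $T$.

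Normalized measures have $a_t=t$. More generally, $f$ is non-degenerate if $t^{\varepsilon}\le a_t\le t^{1/\varepsilon}$ for some $\varepsilon>0$ and all large $t$.

The next lemma is the bounding theorem of Wang et al. (2013) without normalization. We give a direct proof.

**Lemma 1** *Let $f$ be anti-monotonic and overlap-based, and let $t\ge1$. If $\mathrm{MIS}(D,P)\ge t$, then $f(D,P)\ge a_t$. If $\mathrm{MSC}(D,P)\le t$, then $f(D,P)\le a_t$. In particular, $a_1\le a_2\le\cdots$.*

*Proof* Let $H$ be the overlap hypergraph. Let $S$ be a star whose center has label 0 and which has one leaf labeled $e$ for each hyperedge $e$ of $H$.

We build a network $D_H$. It has a vertex $c_i$ labeled 0 for each vertex $i$ of $H$, and a vertex $x_e$ labeled $e$ for each hyperedge $e$. If $i\in e$, join $c_i$ to $x_e$. Otherwise join $c_i$ to a new private vertex labeled $e$. Then $S$ has one image for each $i$, and its overlap hypergraph is $H$. Let $S^+$ be $S$ with one more leaf, carrying a new label $*$.

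Suppose that $\mathrm{MIS}\ge t$. Choose $t$ vertices of $H$, no two in a common hyperedge, and give each corresponding $c_i$ a private neighbor labeled $*$. Now $S^+$ has exactly $t$ images and they are disjoint, while $S$ still has overlap hypergraph $H$. Since $S\subseteq S^+$, we get $a_t\le f(D,P)$.

Suppose instead that hyperedges $e_1,\dots,e_t$, not necessarily distinct, cover $H$. Add to $D_H$ vertices $y_1,\dots,y_t$ labeled $*$, and join each $c_i$ to one $y_j$ with $i\in e_j$. The images of $S^+$ through $y_j$ correspond to a subset of $e_j$, so $S^+$ has overlap hypergraph $H$. Its subpattern consisting of the single vertex labeled $*$ has exactly $t$ images, which are disjoint. Hence $f(D,P)\le a_t$. □

## 4 Related work

### 4.1 Other support measures

Bringmann and Nijssen (2008) introduced the inexpensive minimum image measure. It uses the role that each vertex plays in the pattern, so it is not overlap-based. Meng and Tu (2017) place several further measures in a hypergraph framework. Wang et al. (2017) develop the statistical meaning of $\mathbf s$. We are not aware of an earlier P-hardness result for the whole class of normalized anti-monotonic overlap-based measures.

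### 4.2 Linear programs and sandwich functions

Linear programming is P-hard (Dobkin et al. 1979), and so is the exact solution of packing LPs (Trevisan and Xhafa 1998). Průša and Werner (2019) reduce general LPs to the relaxations of several combinatorial problems. These results concern the optimum of a particular LP. They do not constrain other functions between MIS and MSC.

For functions between the independence number and the clique partition number, exponential lower bounds are known in monotone models. These include monotone Boolean circuits (see Tardos 1988) and circuits of monotone LPs whose bit length is charged (Sheshadri 2026). Our result is a completeness theorem and puts no restriction on the algorithm.

### 4.3 Sources of the techniques

The use of algebraic encodings to keep errors from growing comes from interactive proofs. The closest relative of Theorem 1 is the result of Goldwasser et al. (2015) that P has public-coin interactive proofs with logspace verifiers. Such proofs are connected to LPs through the work of Condon (1991). That protocol exchanges polynomials of high degree, which are too numerous to serve as our variables, so we give a different, direct construction. Kalai et al. (2016) obtain LP hardness under quasi-polynomial reductions from no-signaling proofs.

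Our consistency constraints are in the style of Sherali and Adams (1990), and our biased walk resembles the noisy search of Feige et al. (1994). Lemma 2 was suggested by the correspondence between LP proofs with small coefficients and pigeonhole arguments (Göös et al. 2022). The patterns we treat are the connected ones for which Kirkpatrick and Hell (1983) proved integral packing NP-hard.

## 5 Separating packings from covers

We pass from circuits to systems of inequalities, then to an allocation problem, and finally to networks.

### 5.1 A well-conditioned linear program for circuits

**Definition 7** (*Unit system*) A *unit system* is a list of constraints on nonnegative real variables. Each is a *lower* constraint $\sum_{j\in S}z_j\ge1$ or an *upper* constraint $\sum_{j\in S}z_j\le1$. The system is *$\gamma$-infeasible* if every $z\ge0$ violates some constraint by at least $\gamma$.

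**Theorem 1** *A logspace algorithm maps each circuit to a unit system and a number $\gamma>0$, where $1/\gamma$ is a polynomially bounded integer, with the following properties. If the circuit outputs 1, the system has a 0/1 solution. If it outputs 0, the system is $\gamma$-infeasible.*

We describe the construction here and prove it correct in Sect. 5.2. The idea is to summarize each stage of the computation by a hash whose seed and output both have logarithmic length. Logarithmically many queries will trace a wrong hash back to a wrong gate, and from there to a wrong hash of the preceding stage.

Pad the circuit to $n=2^m$ gates with $m\ge2$, and name the gates by the strings in $\{0,1\}^m$. Gate $w$ applies a Boolean function $\mathrm{op}_w$ to gates $\ell(w)$ and $r(w)$. For an input gate, $\mathrm{op}_w$ is constant and the two predecessors are arbitrary. Let $w^*$ be the output gate. Let $\mathbb F$ be the field with 97 elements, and put $J=3m$.

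**Definition 8** (*Cells*) A *cell* is a triple $(i,\sigma,w)$. Here $0\le i\le n$ is its *time*, $\sigma\in\mathbb F^j$ for some $0\le j\le J$, and $w$ is a binary string of length at most $7m-j$. Each cell has a *true value* $v\in\mathbb F$, given by one of the following *rules*. We write $\emptyset$ for the empty sequence, and $\sigma a$ for $\sigma$ followed by $a\in\mathbb F$.

1. For $i\ge1$ and $|w|=m$, with nonzero arguments read as 1,
$$v(i,\emptyset,w)=\mathrm{op}_w\big(v(i-1,\emptyset,\ell(w)),\,v(i-1,\emptyset,r(w))\big).$$
2. $v(i,\sigma a,0w)=v(i,\sigma,w)$.
3. $v(i,\sigma a,1w)=v(i,\sigma,w00)+a\,v(i,\sigma,w01)+a^2v(i,\sigma,w10)+a^3v(i,\sigma,w11)$.
4. Every other cell has value 0.

The cells on the right side of a rule are the *parents* of the cell on its left.

Rule 1 re-evaluates every gate at every time. After $n$ rounds all gates have their final values, so the true value of $c^*=(n,\emptyset,w^*)$ is the output of the circuit.

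**Definition 9** (*Digest*) For a *seed* $\sigma\in\mathbb F^J$ and $0\le i\le n$, the *digest* is the set of cells
$$O(i,\sigma)=\{(i,\sigma_{\le j},1):1\le j\le J\}.$$
We also set $O(-1,\sigma)=\emptyset$ and $O(n+1,\sigma)=\{c^*\}$.

**Definition 10** (*Route and view*) Let $0\le i\le n+1$, and let $\tau,\sigma$ be seeds. A *route* for $(i,\tau,\sigma)$ reads cells as follows, and it may stop at any point.

- *Start.* Read $O(i,\tau)$ and move to one of its cells.
- *Descent.* While the current cell has time $i$, read its parents and move to one of them. A completed descent ends at a cell $(i-1,\emptyset,w)$ with $|w|=m$.
- *Ascent.* In step $j=1,\dots,J$, the current cell has the form $(i-1,\sigma_{<j},w)$ with $|w|\ge2$. Let $w'$ be $w$ without its last two bits. First read the four cells $(i-1,\sigma_{<j},w'b)$ with $b\in\{0,1\}^2$. Then read $(i-1,\sigma_{\le j},1w')$ and $(i-1,\sigma_{\le j},0w)$, and move to one of these two. Stop on reaching $O(i-1,\sigma)$.

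The *view* of a route consists of the cells it reads together with $O(i-1,\sigma)$.

An ascent step changes the length of the string by one. After step $j$ the length is at most $m+j\le7m-j$, so all the cells mentioned exist. A view has at most $Q=12J+4$ cells, and a route is specified by $O(m)$ bits.

An assignment of field elements to a set of cells is *admissible* if it satisfies every rule whose cells all belong to the set, and gives $c^*$ the value 1 if $c^*$ belongs to the set.

The unit system has a variable $z_{U,\rho}$ for every view $U$ and every admissible assignment $\rho$ to $U$. For all views $U,U'$, possibly equal, and every assignment $\alpha$ to a subset of $U\cap U'$, it contains the equation
$$\sum_{\rho\supseteq\alpha}z_{U,\rho}+\sum_{\rho\not\supseteq\alpha}z_{U',\rho}=1, \tag{1}$$
written as one lower and one upper constraint. Put
$$\Lambda=97^{Q+1},\qquad \eta=\frac1{16(n+2)\Lambda},\qquad \gamma=\frac{\eta}{196}.$$
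Variables and constraints have descriptions of $O(m)$ bits. The cells of a view can be listed by replaying its route. Hence the system has polynomial size and can be written in logarithmic space.

### 5.2 Correctness of the linear program

*Proof of Theorem 1* If the circuit outputs 1, the true values are admissible on every view. Set $z_{U,\rho}=1$ when $\rho$ is the true assignment to $U$, and $z_{U,\rho}=0$ otherwise. This satisfies (1).

Now let the circuit output 0. Suppose, for a contradiction, that some $z\ge0$ satisfies every equation (1) up to an error smaller than $\gamma$.

*Step 1: local probabilities.* Write $z_U(\alpha)=\sum_{\rho\supseteq\alpha}z_{U,\rho}$. For empty $\alpha$, (1) gives $|z_U(\emptyset)-1|\le\gamma$. For general $\alpha$ it then gives $|z_U(\alpha)-z_{U'}(\alpha)|\le2\gamma$.

For each $\alpha$ whose domain lies in a view, fix one such view $U$ and put $p(\alpha)=z_U(\alpha)$. Then $|p(\emptyset)-1|\le\gamma$, and $p$ vanishes on inadmissible assignments. Whenever the terms are defined, and $c$ is a cell outside the domain of $\alpha$,
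$$p(\alpha')\le p(\alpha)+2\gamma\quad\text{for }\alpha'\supseteq\alpha, \tag{2}$$
$$\Big|p(\alpha)-\sum_{a\in\mathbb F}p(\alpha\cup\{c\mapsto a\})\Big|\le 98\cdot2\gamma=\eta. \tag{3}$$

Let $g(i,\sigma)$ be the value of $p$ at the true assignment to $O(i,\sigma)$, and let $g_i$ be its average over all seeds. Then $g_{-1}\ge1-\gamma$. Also $g_{n+1}=0$, because the true value of $c^*$ is inadmissible. We will show that consecutive $g_i$ cannot drop enough to allow this.

*Step 2: a decision tree.* Fix $(i,\tau,\sigma)$. The tree $\mathcal T(i,\tau,\sigma)$ follows a route, and it queries each cell when the route first reads it. Call a queried cell *wrong* if the answer differs from its true value. The route is chosen as follows.

- After reading $O(i,\tau)$, stop at the *clean* leaf if no cell is wrong. Otherwise move to the first wrong cell.
- After the reading in any descent or ascent step, stop at a *faulty* leaf if the answers violate a rule.
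- Otherwise, in a descent step, move to the first wrong parent. One exists, since the current cell is wrong and its rule holds.
- Otherwise, in an ascent step, move to the cell with string $1w'$ if it is wrong. If it is not, move to the cell with string $0w$, which is wrong by rule 2. Call the latter move a *miss*.

A wrong cell without parents violates rule 4, so it leads to a faulty leaf. A leaf is *caught* if the ascent has reached $O(i-1,\sigma)$. It is *escaped* if all $J$ steps were completed without reaching it. The tree has at most $\Lambda$ nodes. We identify each node with the assignment formed by the answers that lead to it.

*Step 3: escaped leaves have little weight.* Fix $i$ and $\tau$, and draw $\sigma$ uniformly. Walk down $\mathcal T(i,\tau,\sigma)$ at random. At a node $\alpha$ that queries $c$, answer $a$ with probability proportional to $p(\alpha\cup\{c\mapsto a\})$. If all these numbers vanish, answer 0.

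For fixed $\sigma$, build the tree by expanding one node at a time, and consider the sum of $|\Pr[\alpha\mid\sigma]-p(\alpha)|$ over the current leaves. When $\alpha$ is expanded, its children together contribute
$$\Big|\Pr[\alpha\mid\sigma]-\sum_a p(\alpha\cup\{c\mapsto a\})\Big|.$$
By (3), the sum therefore grows by at most $\eta$. Hence
$$\sum_{\text{leaves }\alpha}\big|\Pr[\alpha\mid\sigma]-p(\alpha)\big|\le\gamma+\Lambda\eta\le2\Lambda\eta. \tag{4}$$

Consider the moment in ascent step $j$ at which the first four cells have been read. Nothing so far has depended on $\sigma_j$, so $\sigma_j$ is still uniform. Let $e_0,\dots,e_3$ be the differences between the answers and the true values of these four cells. They are not all zero, because the current cell is among the four. By rule 3, a miss requires
$$e_0+e_1\sigma_j+e_2\sigma_j^2+e_3\sigma_j^3=0.$$
So a miss has conditional probability at most $3/97$.

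A miss lengthens the string by one, and every other ascent move shortens it by one. An escape starts at length $m$ and has length at least 2 after $3m$ steps, so it includes at least $m$ misses. Its probability is thus at most
$$\binom{3m}{m}\Big(\frac3{97}\Big)^m\le\Big(\frac{24}{97}\Big)^m\le n^{-2}.$$
With (4), this gives
$$\mathbb E_\sigma\sum_{\alpha\text{ escaped}}p(\alpha)\le n^{-2}+2\Lambda\eta. \tag{5}$$

*Step 4: comparing consecutive digests.* Fix $(i,\tau,\sigma)$, and let $\beta$ be the true assignment to $O(i-1,\sigma)$. Expand the tree one node at a time again. This time follow the sum of $p(\alpha\cup\beta)$ over the current leaves $\alpha$ that are compatible with $\beta$. These terms are defined, because the view of each route includes $O(i-1,\sigma)$.

The sum starts at $p(\beta)$. A query inside $O(i-1,\sigma)$ leaves it unchanged, and by (3) any other query changes it by at most $\eta$. Applying (2) at the leaves, we obtain
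$$g(i-1,\sigma)=p(\beta)\le\sum_{\substack{\text{leaves }\alpha\\ \text{compatible with }\beta}}p(\alpha)+2\Lambda\eta.$$
Caught leaves are incompatible with $\beta$. Faulty leaves have $p=0$. The clean leaf has $p=g(i,\tau)$. Averaging over $\tau$ and $\sigma$ and using (5), we find
$$g_{i-1}\le g_i+n^{-2}+4\Lambda\eta .$$
Sum this over $i=0,\dots,n+1$. Since $n\ge4$,
$$1-\gamma\le (n+2)\big(n^{-2}+4\Lambda\eta\big)\le\tfrac38+\tfrac14 ,$$
which is false. □

### 5.3 Making both certificates integral

**Definition 11** (*Allocation instance*) An *allocation instance* has a set $A$ of agents and a set of resources. Each agent owns a list of *bundles*, which are sets of resources.

- The instance is *feasible* if every agent can choose one of its bundles so that the chosen bundles are pairwise disjoint.
- It is *blocked* if there are a set $A'\subseteq A$ and a set $W$ of resources, with $|W|<|A'|$, such that $W$ meets every bundle of every agent in $A'$.

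By the pigeonhole principle, no instance is both feasible and blocked.

**Lemma 2** *Given a unit system and an integer $1/\gamma$ in unary, one can construct an allocation instance in logarithmic space. It is feasible if the system has a 0/1 solution, and blocked if the system is $\gamma$-infeasible.*

*Proof* Let the system have $M$ constraints, and put $L=M/\gamma+1$. Make $L$ copies of every constraint. Call the copies of lower constraints *demands* and the copies of upper constraints *supplies*. Write $j\in d$ if $z_j$ occurs in the copy $d$.

The resources are the supplies, together with a *link* $(j,d,u)$ for every variable $j$, demand $d\ni j$ and supply $u\ni j$. There are two kinds of agents.

- Each demand $d$ is an agent. For each $j\in d$ it owns the bundle $\{(j,d,u):u\ni j\}$.
- Each pair $(j,u)$, where $u$ is a supply and $j\in u$, is an agent called a *switch*. It owns the two bundles $\{u\}$ and $\{(j,d,u):d\ni j\}$.

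Let $z$ be a 0/1 solution. Each demand chooses the bundle of some $j$ with $z_j=1$. The switch $(j,u)$ chooses $\{u\}$ if $z_j=1$, and its other bundle if $z_j=0$. The upper constraints ensure that each supply is used at most once. A link $(j,d,u)$ can be used by $d$ only if $z_j=1$, and by $(j,u)$ only if $z_j=0$. So the instance is feasible.

Now let the system be $\gamma$-infeasible. Apply LP duality to the problem of minimizing the largest violation. It yields nonnegative multipliers $\lambda_S$ for the lower constraints and $\mu_S$ for the upper constraints, of total weight 1, such that
$$\sum_{S\ni j}\lambda_S\le\sum_{S\ni j}\mu_S\ \text{ for all }j,\qquad \sum_S\lambda_S-\sum_S\mu_S\ge\gamma .$$
Mark $\lfloor L\lambda_S\rfloor$ copies of each lower constraint and $\lceil L\mu_S\rceil$ copies of each upper constraint. The marked demands outnumber the marked supplies by at least $L\gamma-M>0$. For every $j$ there is an injection $\pi_j$ from the marked demands containing $j$ to the marked supplies containing $j$.

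Let $A'$ consist of the marked demands and the switches $(j,\pi_j(d))$. Let $W$ consist of the marked supplies and the links $(j,d,\pi_j(d))$. In both cases $d$ ranges over the marked demands and $j\in d$. By injectivity there are equally many such switches and links, so $|W|<|A'|$.

The bundle of a marked demand $d$ for the variable $j$ contains $(j,d,\pi_j(d))$. One bundle of the switch $(j,\pi_j(d))$ contains the same link, and its other bundle consists of a marked supply. So the instance is blocked. □

### 5.4 Bounding the degrees

Agents and resources will both be called *elements*. The *group* of a bundle is the bundle together with its owner.

**Definition 12** (*Sparse instance*) An allocation instance is *sparse* if:

1. every group is a pair or a triple;
2. every element lies in at most three groups;
3. the triples are pairwise disjoint, and each of their elements lies in at most two groups;
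4. every pair has an element that lies in no triple.

**Lemma 3** *An allocation instance can be made sparse in logarithmic space, in such a way that feasible instances stay feasible and blocked instances stay blocked.*

*Proof* First add a private resource to every empty bundle. We then use three operations. Each introduces a new agent $b$ and a new resource $r$.

(a) *Splitting a bundle.* Replace a bundle $X\cup Y$ of agent $a$, where $X\cap Y=\emptyset$, by $X\cup\{r\}$. Give $b$ the bundles $\{r\}$ and $Y$. In an allocation, $b$ takes $Y$ if $a$ takes the modified bundle, and $\{r\}$ otherwise. In a blocked instance, add $b$ to $A'$ and $r$ to $W$ if $a\in A'$ and $W\cap X=\emptyset$.

(b) *Splitting an agent.* Transfer some bundles of $a$ to $b$, and give both agents the bundle $\{r\}$. In an allocation, the agent that now owns the previously chosen bundle takes it, and the other takes $\{r\}$. In a blocked instance, add $b$ and $r$ if $a\in A'$.

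(c) *Splitting a resource.* Replace a resource $r_0$ by $r$ in some of the bundles that contain it. Give $b$ the bundles $\{r_0\}$ and $\{r\}$. In an allocation, the old agents use at most one of $r_0$ and $r$, and $b$ takes an unused one. In a blocked instance, add $b$ and $r$ if $r_0\in W$.

Thus each operation preserves both properties. We apply them in four passes.

1. Use (a), leaving one old resource behind each time, until all bundles have at most two resources.
2. Use (b) until every agent owns at most three bundles.
3. Use (c) until every resource lies in at most three bundles.
4. For each bundle with two resources, apply (b) to that bundle alone, and apply (c) to each of its resources in that bundle alone.

No pass undoes the effect of an earlier one. After the last pass, each triple consists of three new elements. Each of these lies in exactly one further group, which is a pair whose other element is in no triple. So the instance is sparse.

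The first three passes replace long lists by chains that can be written while scanning the lists, and the fourth is local. Each therefore runs in logarithmic space. □

### 5.5 Realizing the instance in a network

**Theorem 2** *Let $P$ be a connected unlabeled pattern with $k\ge3$ vertices. A logspace algorithm maps each circuit to an unlabeled network $D$ of maximum degree at most $3(k-1)$ and an integer $t\ge1$, such that:*

- *if the circuit outputs 1, then $\mathrm{MIS}(D,P)\ge t+1$;*
- *if the circuit outputs 0, then $\mathrm{MSC}(D,P)\le t$.*

*Proof* Theorem 1 and Lemmas 2 and 3 give a sparse instance that is feasible in the first case and blocked in the second. It has at least two agents. Put $t=|A|-1$.

If $P$ has a cut vertex, let $B$ be an end-block with the fewest vertices, and let $v$ be its cut vertex. Otherwise let $B=P$, and let $v$ be any vertex. Fix another vertex $u$ of $B$. Let $R$ be obtained from $P$ by deleting the vertices of $B$ other than $v$. Then $P$ consists of $B$ and $R$ glued at $v$, and $R$ has fewer than $k$ vertices.

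The network $D$ has a vertex for every element, together with the following subgraphs. Their remaining vertices are all new.

- For each triple, a copy of $P$, three of whose vertices are the elements of the triple.
- For each element $x$ that lies in no triple, a copy $R_x$ of $R$ in which $x$ plays the role of $v$.
- For each pair $\{x,y\}$, ordered so that $x$ lies in no triple, a copy of $B$ in which $x$ and $y$ play the roles of $v$ and $u$.

Call the subgraphs of the first two kinds *cores* and those of the third kind *connectors*. The cores are pairwise disjoint. An element in a triple has degree at most $2(k-1)$. Any other element has degree at most $(k-|B|)+3(|B|-1)\le3(k-1)$, where $|B|$ is the number of vertices of $B$. The remaining vertices have degree at most $k-1$.

Suppose that the instance is feasible. The groups of the chosen bundles are pairwise disjoint. For a chosen triple, take its copy of $P$. For a chosen pair $\{x,y\}$, take its connector together with $R_x$. This gives $|A|=t+1$ disjoint images.

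Suppose that the instance is blocked. The set $Z=(A\setminus A')\cup W$ has at most $t$ elements and meets every group. Assume that some image $I$ avoids $Z$.

After $Z$ is deleted, each connector has fewer than $|B|$ vertices and meets the rest of the network in at most one vertex. Suppose that $I$ contains a vertex of a connector that is not an element. Since $I$ is connected and too large to fit inside what remains of that connector, the attachment vertex must be a cut vertex of $I$. This is impossible if $P$ has no cut vertex. Otherwise, by Sect. 2.1, an end-block of $I$ lies in what remains of the connector. It has fewer than $|B|$ vertices, contrary to the choice of $B$.

So $I$ contains no such vertex. It then uses no edge of a connector, because one of the two elements of each connector is in $Z$. Therefore $I$ lies in a single core. But every core has fewer than $k$ vertices outside $Z$. This contradiction shows that $Z$ meets every image. □

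## 6 Consequences for support measures and discussion

In Sects. 6.1–6.3, $P$ is a fixed connected unlabeled pattern with $k\ge3$ vertices. The input networks have maximum degree at most $3(k-1)$, and $N$ denotes their number of vertices.

### 6.1 Normalized measures

**Theorem 3** *Let $f$ be a normalized anti-monotonic overlap-based measure. Given $D$ and an integer threshold, it is P-hard to decide whether $f(D,P)$ reaches the threshold. For each fixed $0<\delta<1$, it is also P-hard to approximate $f(D,P)$ with additive error $N^{1-\delta}$.*

*Proof* By Lemma 1, the two cases of Theorem 2 give $f(D,P)\ge t+1$ and $f(D,P)\le t$.

For the second statement, let $D$ have $N_0$ vertices, and take $K=(3N_0)^{\lceil1/\delta\rceil}$ disjoint copies of it. The two cases become $f\ge K(t+1)$ and $f\le Kt$. The permitted error is $(KN_0)^{1-\delta}\le K/3$, so an approximation distinguishes them. □

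### 6.2 Measures that are not normalized

The *comparison problem* for $f$ and $P$ asks, given networks $D$ and $D'$, whether $f(D,P)>f(D',P)$.

**Theorem 4** *For every non-degenerate anti-monotonic overlap-based measure $f$, the comparison problem for $f$ and $P$ is P-hard under disjunctive reductions.*

*Proof* Take $(D,t)$ from Theorem 2. For $h\ge t$, let $D_h$ be $D$ together with $h-t$ disjoint copies of $P$. Let $E_h$ consist of $h$ disjoint copies of $P$, so that $f(E_h,P)=a_h$. Each added copy raises both MIS and MSC by one. We may therefore assume that $t$ is large enough for $a_{t^c}>a_t$ to hold.

For each $h$ with $t\le h\le t^c$, ask whether $f(D_h,P)>f(E_h,P)$.

If the circuit outputs 0, then $\mathrm{MSC}(D_h,P)\le h$ for all $h$, and by Lemma 1 every answer is negative. If it outputs 1, choose $h$ in this range with $a_{h+1}>a_h$. Since $\mathrm{MIS}(D_h,P)\ge h+1$, Lemma 1 gives
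$$f(D_h,P)\ge a_{h+1}>a_h=f(E_h,P).$$
So some answer is positive. □

For example, suppose that an anti-monotonic overlap-based measure stays within a factor $N^{1-\varepsilon}$ of $\mathbf s$ on the pattern $P$, for some fixed $\varepsilon>0$. Evaluating it on $E_h$ shows that $a_h$ lies between two positive powers of $h$ for large $h$. The measure is therefore non-degenerate, and Theorem 4 applies.

### 6.3 A dichotomy without a growth condition

**Theorem 5** *Let $f$ be any anti-monotonic overlap-based measure.*

1. *If $a_t$ is eventually constant, then on networks of bounded degree $f(\cdot,P)$ takes finitely many values, and its comparison problem is solvable in logarithmic space.*
2. *Otherwise, a single logspace disjunctive reduction from circuit value to the comparison problem is correct on all circuits of encoding length $n$, for infinitely many $n$.*

*Proof* Suppose that $a_t=a_T$ for all $t\ge T$. In a network of bounded degree, each image overlaps at most $C$ images, itself included, for some constant $C$. If there are at least $CT$ images, then $\mathrm{MIS}\ge T$, and Lemma 1 gives $f=a_T$. Otherwise the overlap hypergraph has one of finitely many isomorphism types, and its type can be found in logarithmic space.

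Now suppose that $a_{h+1}>a_h$ for infinitely many $h$. Choose an integer $C$ such that Theorem 2 gives $t\le n^C$ for circuits of length $n\ge2$. Ask the questions from the proof of Theorem 4 for all $h$ with $t\le h\le(n+1)^C$. This reduction is correct whenever the interval $[n^C,(n+1)^C]$ contains an $h$ with $a_{h+1}>a_h$. Infinitely many of these intervals do. □

### 6.4 The sandwich theorem

**Corollary 1** *Given a graph $G$ of maximum degree at most four and an integer $t$, it is P-hard to distinguish the case in which $G$ has an independent set of size $t+1$ from the case in which its vertices can be partitioned into at most $t$ cliques. Hence every graph function lying between the independence number and the clique partition number is P-hard.*

*Proof* Take the sparse instance used in Theorem 2, with $t=|A|-1$. Let $G$ have a vertex for each bundle, and join two bundles if their groups intersect. A triple meets at most three other groups, and a pair meets at most four.

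A feasible allocation is an independent set of size $t+1$. In a blocked instance, the set $Z=(A\setminus A')\cup W$ meets every group. The groups through any one element of $Z$ form a clique, so $G$ can be partitioned into at most $t$ cliques. □

### 6.5 The role of the assumptions

Exact anti-monotonicity is essential. For a fixed pattern the images can be listed in NC. For fixed $\varepsilon>0$, the algorithm of Luby and Nisan (1993) for packing LPs then computes, in NC, a number $\tilde{\mathbf s}$ with $\mathbf s\le\tilde{\mathbf s}\le(1+\varepsilon)\mathbf s$. By sorting the images first, we may assume that $\tilde{\mathbf s}(D,P)$ depends only on the set $\mathrm{Img}(D,P)$.

One can also keep anti-monotonicity if the measure is allowed to look beyond the overlaps.

**Proposition 1** *For every $\varepsilon>0$ there is a normalized anti-monotonic support measure $g$, not required to be overlap-based, such that $\mathbf s\le g\le(1+\varepsilon)\mathbf s$ and $g(\cdot,P)$ is computable in NC for each fixed $P$.*

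*Proof* Put
$$g(D,P)=\min_{p\subseteq P}\ \min\{\,|\mathrm{Img}(D,p)|,\ \tilde{\mathbf s}(D,p)\,\}.$$
A larger pattern has more subpatterns, so $g$ is anti-monotonic. The measure $\mathbf s$ is anti-monotonic and normalized (Wang et al. 2013, Theorem 4). Hence every term is at least $\mathbf s(D,p)\ge\mathbf s(D,P)$. The terms with $p=P$ give the upper bound and, when the images are disjoint, normalization. For fixed $P$ there are constantly many terms. □

Among connected unlabeled patterns, the restriction to three or more vertices is sharp unless all of P has efficient randomized parallel algorithms. For a single vertex, $\mathbf s$ counts vertices. For a single edge, it is half the matching number of the bipartite double cover of $D$, which is computable in randomized NC (Mulmuley et al. 1987).

Labels can move this boundary. For a path with pairwise distinct labels, Menger's theorem gives $\mathrm{MIS}=\mathrm{MSC}$, and computing the common value again reduces to bipartite matching.

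## 7 Conclusions

We have shown that every non-degenerate anti-monotonic support measure based on vertex overlap is P-hard, already for one small pattern in networks of bounded degree. In particular, for any fixed pattern, deciding whether $\mathbf s$ reaches a threshold is in P and therefore reduces to each of these measures. In this sense $\mathbf s$ is as easy as such a measure can be. Unless P = NC, a measure in NC must be degenerate, fail to be exactly anti-monotonic, or use information beyond the overlaps. Proposition 1 shows that the last option costs little accuracy for small patterns.

Our results do not bound sequential running time, and the polynomials in the reduction have very high degree. It remains open whether some normalized anti-monotonic overlap-based measure can be evaluated in time nearly linear in the size of the overlap hypergraph. A classification of labeled patterns is also open, as is the complexity on planar networks.
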